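\documentclass[paper=a4,fontsize=11pt,DIV=14,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\addtokomafont{disposition}{\rmfamily}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\YN}{\mathcal{Y}_{\mathrm{N}}}
\newcommand{\cp}{\mathbf{P}}
\newcommand{\cnp}{\mathbf{NP}}
\newcommand{\cconp}{\textbf{co-NP}}

\begin{document}

\title{\normalfont\LARGE Output-sensitive Hardness of Multiobjective
Shortest Path: Three Points Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B\"okler, Ehrgott, Morris and Mutzel proved that, unless $\cp=\cnp$, the
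Pareto-front of the multiobjective $s$-$t$-path problem cannot be enumerated
in time polynomial in the input and output size, even on outerplanar graphs.
We give a short, direct proof. A ring of triangles encodes the partition
problem in a Pareto-front of at most three points, and on such an instance an
output-sensitive algorithm is simply a polynomial-time algorithm. No result
on enumeration complexity is needed, and the number three is best possible.
\end{abstract}

\section{Introduction}

A multiobjective problem can have exponentially many nondominated points. It
is therefore natural to ask for algorithms that are fast whenever there are
few of them. This note is concerned with the following problem.

\begin{definition}[Multiobjective $s$-$t$-path Problem (MOSP)]
An instance consists of a directed graph $G=(V,E)$ with
$E\subseteq V\times V$, nodes $s,t\in V$, and arc costs
$c\colon E\to\mathbb{Q}^d_{\geq 0}$. The cost of a path is the sum of its
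arc costs, and $\Y$ denotes the set of costs of all $s$-$t$-paths. The task
is to list the \emph{Pareto-front} $\YN$, i.e., the minimal elements of $\Y$
in the componentwise order $\leq$. These are called \emph{nondominated}
points.
\end{definition}

The main theorem of \citet[Theorem~4.4]{BEMM17} states that an
output-sensitive algorithm for MOSP, even one for outerplanar graphs only,
would imply $\cp=\cnp$; see also the thesis of \citet{B18}. Their proof uses
two objectives. We prove the theorem under the same restrictions and the
additional restriction $|\YN|\leq 3$. It is this additional restriction that
makes the proof short.

\subsection{Previous Work}

The only earlier proof known to us is that of \citet{BEMM17}, and it has two
stages. The first concerns the \emph{finished decision problem}, which asks
whether a given set $M\subseteq\YN$ equals $\YN$. Following \citet{LLK80},
an output-sensitive algorithm is turned into a polynomial-time algorithm for
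this problem by simulating it under a time limit. The second stage shows that
the finished decision problem is \cconp-hard. It builds a graph and a set $M$
from a knapsack instance, verifies that $M\subseteq\YN$, and translates
between knapsack solutions and further nondominated paths in both directions.

The time limit is needed there because the constructed Pareto-fronts can be
exponentially large. For example, items of weight and profit
$1,2,\dots,2^{n-1}$, capacity $2^n-2$ and target profit $1$ yield $2^n$
nondominated points.

We keep the graph of \citet{BEMM17}, including their idea of two extra
$s$-$t$-paths with costs on the coordinate axes. Our instances are those that
their construction produces when weights equal profits and both bounds equal
half of the total. The observation we add is that the Pareto-front then has
at most three points, for ``Yes''- and ``No''-instances alike. So the
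algorithm can be run to the end, and the first stage disappears, together
with the finished decision problem, the set $M$ and the passage through
\cconp. In the second stage, the two extra paths become one more copy of the
gadget used for the items, and correctness amounts to comparing one integer
with another.

The other ingredients also have precedents. Encoding a subset by a chain of
two-way choices goes back at least to \citet{S86}.
\citet[Theorem~3.2]{DY09} apply such a chain to the partition problem to show
that smallest $\varepsilon$-Pareto sets are hard to compute. In their
instances all cost vectors are collinear and nondominated, and each of the
two end points approximately covers half of them. The partition problem is
also used by \citet[Proposition~3.2]{BEMM17}, for a problem that does have an
output-sensitive algorithm. Finally, \citet[Section~4]{BJ22} combine small
Pareto-fronts with $\cnp$-hardness to exclude output-sensitive algorithms for
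a spanner problem.

\subsection{Organization}

Section~\ref{sec:prelim} recalls the one definition and the one classical
result that the proof uses. Section~\ref{sec:main} contains the whole proof.
Section~\ref{sec:size} recovers the by-products of the original reduction and
shows that three points cannot be replaced by two.

\section{Preliminaries}\label{sec:prelim}

Numbers are encoded in binary, and $L$ denotes the encoding length of an
instance.

\begin{definition}[cf.~\citealp{JYP88}]
An algorithm for MOSP is \emph{output-sensitive} if there is a polynomial $p$
such that the algorithm lists $\YN$ and halts within $p(L,|\YN|)$ steps.
\end{definition}

We may assume that $p$ has nonnegative coefficients.

\begin{definition}[Partition Problem]
Given $n\geq 2$ positive integers $a_1,\dots,a_n$ with even sum $2k$, decide
whether $k$ belongs to the set of subset sums
$S:=\{\sum_{i\in J}a_i \mid J\subseteq\{1,\dots,n\}\}$.
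\end{definition}

This problem is $\cnp$-complete \citep{K72,GJ79}; requiring $n\geq2$ and an
even sum discards only trivial ``No''-instances. It is also the problem from
which \citet{GJ79} derive the hardness of the knapsack problem.

\section{A Direct Hardness Proof for Multiobjective Shortest Path}
\label{sec:main}

\begin{theorem}\label{thm:main}
If $\cp\neq\cnp$, then MOSP has no output-sensitive algorithm. This holds
even for instances with an outerplanar graph, two objectives and at most
three nondominated points.
\end{theorem}

\begin{proof}
A \emph{triangle of weight $w$} from $u$ to $v$ consists of an arc $(u,v)$ of
cost $(w,0)$ and a path $(u,z,v)$ through a new node $z$, whose arcs cost
$(0,w)$ and $(0,0)$. Given a partition instance, take nodes
$s=v_0,v_1,\dots,v_n=t$. Add a triangle of weight $a_i$ from $v_{i-1}$ to
$v_i$ for each $i$, and a last triangle of weight $k+1$ from $s$ to $t$. This
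takes polynomial time. The graph is a polygon with a triangle on the outside
of each edge, so it is outerplanar; see Figure~\ref{fig:ring}.

An $s$-$t$-path crosses either the last triangle alone or the other $n$ in
order, and it may charge the weight of each to either objective. Hence
\[
  \Y=\{(k+1,0),\,(0,k+1)\}\;\cup\;\{(\sigma,\,2k-\sigma)\mid\sigma\in S\}.
\]
Every point of $\Y$ other than $(k,k)$ has a component of at least $k+1$.
Such a point is $\geq(k+1,0)$ or $\geq(0,k+1)$, and it is not $\leq(k,k)$.
Therefore
\begin{equation}\label{eq:front}
  \YN\subseteq\{(k+1,0),\,(0,k+1),\,(k,k)\}
  \qquad\text{and}\qquad
  (k,k)\in\YN\iff k\in S.
\end{equation}
An output-sensitive algorithm thus halts within $p(L,3)$ steps, and looking
for $(k,k)$ in its output solves the partition problem in polynomial time.
\end{proof}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[>=stealth,
  big/.style={circle,draw,inner sep=0pt,minimum size=6mm},
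  dot/.style={circle,fill,inner sep=1.6pt}]
  \begin{scope}[xshift=-7.5cm,yshift=-0.9cm]
    \node[big] (u) at (0,0) {$u$};
    \node[big] (v) at (2.6,0) {$v$};
    \node[dot,label=above:$z$] (z) at (1.3,1.8) {};
    \draw[->] (u) -- node[below] {$(w,0)$} (v);
    \draw[->] (u) -- node[above left] {$(0,w)$} (z);
    \draw[->] (z) -- node[above right] {$(0,0)$} (v);
    \node at (1.3,0.65) {$w$};
  \end{scope}
  \node[big] (v0) at (234:1.6) {$s$};
  \node[big] (v1) at (162:1.6) {$v_1$};
  \node[big] (v2) at (90:1.6)  {$v_2$};
  \node[big] (v3) at (18:1.6)  {$v_3$};
  \node[big] (v4) at (306:1.6) {$t$};
  \foreach \x/\y/\ang in {0/1/198,1/2/126,2/3/54,3/4/342}{
    \node[dot] (z\y) at (\ang:2.9) {};
    \draw[->] (v\x) -- (v\y);
    \draw[->] (v\x) -- (z\y);
    \draw[->] (z\y) -- (v\y);
    \node at (\ang:1.8) {$a_{\y}$};
  }
  \node[dot] (z0) at (270:2.9) {};
  \draw[->] (v0) -- (v4);
  \draw[->] (v0) -- (z0);
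  \draw[->] (z0) -- (v4);
  \node at (270:1.7) {$k+1$};
\end{tikzpicture}
\caption{A triangle of weight $w$ (left) and the instance for $n=4$ (right).}
\label{fig:ring}
\end{figure}

\section{Pareto-fronts with Two or Three Points}\label{sec:size}

\citet{BEMM17} also obtain hardness results on the size of the Pareto-front
and on the finished decision problem. These follow from the instances above
as well.

\begin{corollary}
For biobjective MOSP on outerplanar graphs, it is $\cnp$-hard to distinguish
$|\YN|=3$ from $|\YN|=2$, and the finished decision problem is
\textup{\cconp}-hard.
\end{corollary}

\begin{proof}
The only points of $\Y$ with second component $0$ are $(k+1,0)$ and $(2k,0)$.
Since $k+1\leq 2k$, the point $(k+1,0)$ is nondominated, and by symmetry so
is $(0,k+1)$. Let $M$ consist of these two points. By~\eqref{eq:front}, we
have $\YN=M$ if $k\notin S$, and $\YN=M\cup\{(k,k)\}$ if $k\in S$.
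\end{proof}

In particular, unless $\cp=\cnp$, no polynomial-time algorithm computes an
estimate $r$ with $|\YN|\leq r<\frac32|\YN|$. The standard lexicographic
method shows that the bound of three points in Theorem~\ref{thm:main} cannot
be lowered.

\begin{proposition}
MOSP instances with $|\YN|\leq2$ can be solved in polynomial time, for
arbitrary graphs and any number of objectives.
\end{proposition}

\begin{proof}
If $t$ cannot be reached from $s$, then $\YN=\emptyset$. Otherwise, for
$i=1,\dots,d$, let $y^i$ be the minimum of $\Y$ in a lexicographic order that
compares objective $i$ first. This order is total and translation invariant,
and all arc costs are nonnegative in it, so Dijkstra's algorithm finds $y^i$
in polynomial time. Each $y^i$ is nondominated, which settles the case
$|\YN|=1$. If $\YN=\{y,y'\}$ with $y\neq y'$, then $y_i<y'_i$ for some $i$.
Thus $y^i\neq y'$, and so $y^i=y$. By symmetry $y'$ is found too, and
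$\YN=\{y^1,\dots,y^d\}$.
\end{proof}

\section{Conclusion}

MOSP has no output-sensitive algorithm unless $\cp=\cnp$, because a
Pareto-front of at most three points can already be $\cnp$-hard to compute.
One question of \citet{BEMM17} lies beyond this argument.

\paragraph{The Unconstrained Biobjective Problem}
Delete the last triangle, and allow the two routes through each remaining
triangle to carry different weights. The result is the unconstrained
biobjective knapsack problem, for which \citet{NANR26} still list the
existence of an output-sensitive algorithm as open. Our proof relies on the
last triangle to keep the Pareto-front small. Are there $\cnp$-hard families
of instances without it whose Pareto-fronts have polynomial size?

\end{document}
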